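# PAC-Bayesian Bounds on the Prediction Error of Dense Kernel Classifiers for Every Kernel and Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study binary classifiers that take the sign of a kernel expansion over all $m$ examples of an IID training sample. Graepel, Herbrich and Shawe-Taylor proved PAC-Bayesian bounds for sparse expansions, with a prior over the coefficients, and asked for bounds in the dense case. For general kernels and priors, neither the training error nor the leave-one-out error can serve in such a bound.

We construct an error estimate that can. It is a randomized hold-out estimate with a least squares correction, computable in polynomially many arithmetic operations. For every measurable kernel, every data-independent prior and every distribution, with probability $1-\delta$ and for all posteriors at once, its average distance from the prediction error is $O(\kappa^{1/6}\log^{1/2}(e/\kappa))$, where $\kappa=\min\{1,(\mathrm{KL}+\log(23/\delta))/m\}$. No sparsity, margin, boundedness or positive definiteness is assumed.

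The estimate is therefore consistent whenever $\mathrm{KL}=o(m)$. We show that in general no estimate is consistent beyond this range. Whether the exponent $1/6$ is optimal remains open.

## 1. Introduction

Compression bounds rest on the fact that the examples a classifier does not use can test it (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). Graepel et al. (2005) combined this fact with the PAC-Bayesian method (McAllester, 1999). They considered classifiers

$$x\mapsto \operatorname{sign}\Big(\sum_{i=1}^m\alpha_i k(x_i,x)\Big)\tag{1}$$

with an arbitrary kernel $k$, placed a prior on $\alpha$, and tested on the examples with $\alpha_i=0$. Their bounds are void when no coefficient vanishes, and they left this dense case as an open problem.

The known results on dense classifiers use further structure. Margin bounds need a feature space (Langford and Shawe-Taylor, 2003). Bounds for votes of compressed classifiers allow indefinite kernels, but require bounded voters and control the vote through a Gibbs risk or a surrogate loss (Laviolette and Marchand, 2007; Germain et al., 2011). Stability bounds limit the effect of one example (Rivasplata et al., 2018; Foster et al., 2019). Devroye and Wagner (1979) bounded the mean squared error of the leave-one-out estimate for potential function rules, assuming that the non-zero kernel values have bounded ratio. A second moment, however, does not give PAC-Bayesian uniformity. Recent refinements of compression still pay for the size of the compression set (Hanneke and Kontorovich, 2021; Garatti and Campi, 2026), or need a certifiable surrogate close to the given classifier (Bazinet et al., 2026).

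We treat the dense case without any of these conditions. Our main result, Theorem 5, is a two-sided PAC-Bayesian bound on the zero-one error of (1), valid for every kernel and every prior. Its empirical term is a new error estimate. In particular, among any fixed family of $e^{o(m)}$ coefficient vectors one can select a classifier nearly as good as the best that the family yields on the sample at hand.

Section 3 shows why the usual estimates fail and defines the new one. We remove a block of examples from the expansion and restore its contribution at a few probe inputs by least squares. The removed examples then enter through few parameters, so they can still act as a test sample.

Section 4 contains the main argument: outside an exponentially unlikely event, the reconstructed classifier almost always agrees with the dense one. The difficulty is that the terms of (1) may nearly cancel, and a posterior can seek out coefficients for which they do. We show that cancellation at many inputs is exponentially unlikely except in a space of low dimension, and that the probes capture this space. The proof builds on the Fourier method of Halász (1977), on the use of the Brascamp–Lieb inequality for small ball probabilities by Rudelson and Vershynin (2015), and on the rescaling of Tyler (1987) and Forster (2002). Section 5 derives the PAC-Bayesian bounds and shows that their range cannot be enlarged.

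## 2. Learning Task and Notation

**Definition 1 (Sample and risk).** Let $\mathcal X$ be a standard Borel space and $\mathcal Z:=\mathcal X\times\{-1,+1\}$. The training sample $\boldsymbol z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, is drawn IID from a probability measure $\mathbf P_{\mathsf Z}$. The *prediction error* of a score $f:\mathcal X\to\mathbb R$ is
$$R[f]:=\mathbf P_{\mathsf Z}(\operatorname{sign}f(X)\ne Y),\qquad \operatorname{sign}(0):=+1 .$$

**Definition 2 (Expansion).** An *expansion* is a tuple $g=(g_1,\dots,g_m)$ of Borel functions $g_i:\mathcal Z\times\mathcal X\to\mathbb R$. Its score on $\boldsymbol z$ is
$$f(x):=\sum_{i=1}^m g_i(z_i,x).$$

The classifier (1) has $g_i(z_i,x)=\alpha_ik(x_i,x)$. Definition 2 also allows offsets and dependence on the labels. Note that $R[f]$ is a random variable: it is the error of the classifier actually obtained.

The letters $C,c$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean norm and $\|\xi\|_{L_b}:=(\mathbf E|\xi|^b)^{1/b}$. We set $0/0:=0$ and $u/0:=\infty$ for $u>0$. Rates are expressed through the increasing convex bijection of $[0,1]$ given by
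$$\psi(\varepsilon):=\varepsilon^6/\log^3(e/\varepsilon).$$

## 3. A Corrected Hold-Out Estimate

### 3.1. Failure of the Usual Estimates

**Proposition 1 (Cancellation).** *There are a bounded symmetric kernel, a distribution and a set of $2m$ coefficient vectors such that, almost surely, one of the vectors has training error and leave-one-out error at most $1/m$, and prediction error $1/2$.*

*Proof.* Let $X$ be uniform on $[-1,1]$ and $Y=+1$. Put $k(x',x):=-\operatorname{sign}(x')\operatorname{sign}(x)$ for $x'\neq x$ and $k(x,x):=0$. Let $\alpha_2=\dots=\alpha_m=1$ and $\alpha_1\in\{\pm\frac12,\pm\frac32,\dots,\pm(m-\frac12)\}$. One value of $\alpha_1$ gives $\sum_i\alpha_i\operatorname{sign}(x_i)=\frac12$. Then $f(x)=-\frac12\operatorname{sign}(x)$ off the sample. For $i\ge2$ we have $f(x_i)=1-\frac12\operatorname{sign}(x_i)>0$, with or without the $i$th term. □

Thus both estimates can be misled at a KL divergence of only $\log(2m)$.

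### 3.2. Compression and Reconstruction

We fix an expansion $g$ until Section 5.2.

**Definition 3 (Level).** For an integer $q\ge1$ put
$$s:=2^q,\qquad b:=\Big\lfloor\frac{m}{112\,q^3s^6}\Big\rfloor,\qquad t:=q^2s^2,\qquad \ell:=s^2b,\qquad n:=16\,qs^2\ell .$$
We call $q$ a *level* if $b\ge1$. Since $7tn\le m$, we can fix the following disjoint collections of indices:

1. a set $T$ of $n$ *probes*;
2. *groups* $G_1,\dots,G_t$ of size $3n$;
3. a distinct *partner* $i'$ for each index $i$ in a group.

For $i$ in a group let $d_i(x):=g_i(z_i,x)-g_i(z_{i'},x)$.

Level $q$ will give accuracy of order $1/s$ with failure probability of order $e^{-b}$. Subtracting $d_i$ from $f$ replaces $z_i$ by its partner, and so removes $z_i$ from the score.

**Definition 4 (Round).** A *round* $\omega$ consists of a group index $a$, a set $J\subseteq T$ of size $\ell$, and a partition $(H,H',K)$ of $G_a$ into three sets of size $n$. These are chosen uniformly at random, independently of the sample.

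An index $i\in H\cup H'$ is *regular* if some $c_i\in\mathbb R^K$ with $\|c_i\|\le1$ satisfies
$$d_i(x_j)=\sum_{l\in K}c_{il}\,d_l(x_j)\qquad\text{for all }j\in J.\tag{2}$$
In that case take the shortest solution and put $e_i:=d_i-\sum_{l\in K}c_{il}d_l$. Otherwise call $i$ *exceptional* and put $e_i:=0$. Let
$$\Delta_\omega:=\sum_{i\in H}e_i-\sum_{i\in H'}e_i .$$
The round is *accepted* if at most $8\ell$ indices are exceptional. Its output $\hat R_\omega$ is then the error rate of $\operatorname{sign}(f-\Delta_\omega)$ on the examples $z_i$ with $i\in H$ regular.

The sum over $H$ removes the test examples, and the sum over $H'$ centers the change. Equation (2) makes the change vanish at the chosen probes, as in a skeleton approximation of a matrix (Goreinov et al., 1997).

**Proposition 2 (Reconstruction).** *Fix the sample, $a$ and $J$. Let $\operatorname{res}(x)$ be the distance of $(d_i(x))_{i\in G_a}$ from the span of the vectors $(d_i(x_j))_{i\in G_a}$, $j\in J$. Over the random partition, the round is accepted with probability at least $1/2$, and for every $x$*
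$$\mathbf E\,\Delta_\omega(x)^2\le16\operatorname{res}(x)^2 .$$

*Proof.* Draw $K$, and then $i$ uniformly from $G_a\setminus K$. Given the set $K\cup\{i\}$, the index $i$ is uniform in it. Apply Lemma 1 of Appendix A to the restriction of the above span to these $n+1$ coordinates. The two notions of regularity agree, and $e_i(x)$ is the inner product appearing in that lemma.

Hence $i$ is exceptional with probability at most $2\ell/(n+1)$, and $\mathbf E\,e_i(x)^2\le4\operatorname{res}(x)^2/(n+1)$. Multiplying by $2n$, we expect at most $4\ell$ exceptional indices, and $\mathbf E\sum_ie_i(x)^2\le8\operatorname{res}(x)^2$. Markov's inequality gives the first claim.

The $e_i$ depend on the partition only through $K$. Given $K$, the signs in $\Delta_\omega$ have pairwise correlation $-1/(2n-1)$. So $\mathbf E[\Delta_\omega(x)^2\mid K]\le2\sum_ie_i(x)^2$. □

### 3.3. Testing the Reconstructed Classifier

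Let $D_\omega:=|\hat R_\omega-R[f-\Delta_\omega]|$ if $\omega$ is accepted, and $D_\omega:=0$ otherwise.

**Theorem 1 (Hold-out bound).** *For every distribution, expansion and level, and every fixed round $\omega$, we have $\|D_\omega\|_{L_b}\le C/s$.*

*Proof.* Let $V\subseteq\mathbb R^K$ be the span of the vectors $(d_l(x_j))_{l\in K}$, $j\in J$. Shortest solutions of (2) lie in $V$. For $I\subseteq H\cup H'$ with $|I|\le8\ell$ and $v\in V$ put
$$f_{I,v}:=f-\sum_{i\in H\setminus I}d_i+\sum_{i\in H'\setminus I}d_i+\sum_{l\in K}v_ld_l .$$
In an accepted round, $f-\Delta_\omega$ has this form, with $I$ the exceptional set.

Fix $I$. Neither $V$ nor any $f_{I,v}$ depends on the examples indexed by $H\setminus I$, of which there are at least $n/2$. Condition on all other examples. The classifiers $\operatorname{sign}f_{I,v}$, $v\in V$, then form a fixed class of VC dimension at most $\ell+1$. Theorem 6 and a union bound over at most $(2en/\ell)^{8\ell}$ sets $I$ give
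$$\mathbf P(D_\omega>u)\le4(2en/\ell)^{10\ell}e^{-nu^2/16}.$$
A standard exponential variable has $L_b$ norm at most $b$. Therefore
$$\|D_\omega\|_{L_b}^2\le\frac{16}{n}\Big(\log4+10\ell\log\frac{2en}{\ell}+b\Big)\le\frac C{s^2}.\qquad\square$$

## 4. Approximate Compression of Dense Classifiers

It remains to compare the signs of $f-\Delta_\omega$ and $f$. Without a margin there is no given scale on which to do so. We construct one for each input.

### 4.1. Ghost Examples and Scales

For each $i$ in a group, draw an IID *triple* $\zeta_i^1,\zeta_i^2,\zeta_i^3$ from $\mathbf P_{\mathsf Z}$ and a uniform permutation $\sigma_i$ of $\{1,2,3\}$, all independently. Put $z_i:=\zeta_i^{\sigma_i(1)}$ and $z_{i'}:=\zeta_i^{\sigma_i(2)}$. This leaves the law of the sample unchanged. We call the remaining examples, which include the probes, *unpaired*.

Let $v_a(x)\in\mathbb R^{9n}$ have the coordinates
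$$g_i(\zeta_i^j,x)-g_i(\zeta_i^{j'},x),\qquad i\in G_a,\quad 1\le j<j'\le3 .$$
Given the triples, apply Lemma 2 to $v_a(X)$ with $\lambda:=sb$. It yields a contraction $S_a$ and a subspace $V_a$ of dimension at most $2\lambda$. Define
$$\rho_a(x):=\|S_av_a(x)\|,\qquad \hat\rho_{a,J}(x):=\operatorname{dist}\big(v_a(x),\operatorname{span}\{v_a(x_j):j\in J\}\big).$$
Neither scale depends on the permutations $\sigma$. The vector $(d_i(x))_{i\in G_a}$ arises from $v_a(x)$ by a choice of coordinates and signs that does not depend on $x$. Hence
$$\operatorname{res}(x)\le\hat\rho_{a,J}(x).\tag{3}$$

For $A\subseteq\{1,\dots,t\}$ let $v_A$ be the concatenation of the $v_a$, $a\in A$, and let $S_A$ be the corresponding block diagonal contraction. Put $\rho_A:=\|S_Av_A\|$ and $u_A:=S_Av_A/\rho_A$. Then $\rho_A\ge\rho_a$ for $a\in A$. The blocks of $u_A$ are $(\rho_a/\rho_A)u_{\{a\}}$, so Cauchy–Schwarz gives $\langle y,u_A\rangle^2\le\sum_{a\in A}\langle y_a,u_{\{a\}}\rangle^2$ for all $y$. By Lemma 2,
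$$\mathbf E_X\,u_A(X)u_A(X)^\top\preceq \mathrm{Id}/\lambda.\tag{4}$$

### 4.2. Cancellation at Many Inputs

**Theorem 2 (Small ball bound).** *Fix the triples and the unpaired examples. Let $\tau:\mathcal X\to[0,\infty)$ be a measurable function not depending on $\sigma$. Let $A$ contain each group index independently with probability $p\in(0,1]$, and put*
$$w_A(x):=\min\Big\{1,\;20\sqrt p\,\max\Big(1,\frac{\tau(x)}{\rho_A(x)}\Big)\Big\}.$$
*Then, with the norm taken over $\sigma$,*
$$\Big\|\mathbf E_X\frac{\tau(X)^2}{\tau(X)^2+f(X)^2}\Big\|_{L_b}\le10\Big(\frac2s+\mathbf E_A\mathbf E_X\,w_A(X)\Big).$$

*Proof.* Write $M_A:=2/s+\mathbf E_Xw_A(X)$.

*Step 1: Gaussian windows.* If $|y-\mu|\le1$ then $1+\mu^2\le3(1+y^2)$. Consequently
$$\frac1{1+y^2}\le3\int_{\mathbb R}\frac{e^{-(y-\mu)^2/2}}{1+\mu^2}\,d\mu .$$
By Minkowski's inequality and $3\pi\le10$, it suffices to prove $\|F\|_{L_b}\le\mathbf E_AM_A$ for each $\mu$, where
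$$F:=\mathbf E_X\big[\mathbb I_{\tau(X)>0}\;e^{-(f(X)/\tau(X)-\mu)^2/2}\big].$$

*Step 2: Fourier transform.* Take independent test inputs $X_1,\dots,X_b$ and independent standard Gaussians $\gamma_1,\dots,\gamma_b$. Let $\chi$ indicate that all $\tau(X_l)$ are positive. Then
$$F^b=\mathbf E_{X,\gamma}\Big[\chi\exp\Big(\mathrm i\sum_l\gamma_l\Big(\frac{f(X_l)}{\tau(X_l)}-\mu\Big)\Big)\Big].$$
Put $\nu_A:=\sum_l\gamma_lv_A(X_l)/\tau(X_l)$ and $\Lambda(\nu):=\sum_j\sin^2(\nu_j/2)$.

The expectation over $\sigma$ of the exponential factorizes over the triples. Given $\sigma_i(2)$, the example $z_i$ is uniform on the other two members of its triple. The factor of $i\in G_a$ thus has modulus at most the average of $|\cos(\nu_j/2)|$ over the three coordinates of $\nu=\nu_{\{a\}}$ belonging to $i$. Since $|\cos y|\le1-\frac12\sin^2y$,
$$\mathbf E_\sigma F^b\le\mathbf E_{X,\gamma}\Big[\chi\exp\Big(-\frac16\sum_a\Lambda(\nu_{\{a\}})\Big)\Big].$$
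We have $\sum_a\Lambda(\nu_{\{a\}})=\mathbf E_A\Lambda(\nu_A)/p$. Hölder's inequality therefore gives
$$\mathbf E_\sigma F^b\le\prod_A\Big(\mathbf E_{X,\gamma}\big[\chi\,e^{-\Lambda(\nu_A)/(6p)}\big]\Big)^{\mathbf P(A)}.\tag{5}$$
We shall bound the inner expectation by $M_A^b$. This suffices, because $\prod_AM_A^{\mathbf P(A)}\le\mathbf E_AM_A$.

*Step 3: New directions.* Fix $A$. Call $l$ *fresh* if $\tau(X_l)>0$, $w_A(X_l)<1$, and $u_A(X_l)$ has squared distance at least $1/2$ from the span of $u_A(X_1),\dots,u_A(X_{l-1})$. Put $\xi_l:=w_A(X_l)$ if $l$ is fresh, and $\xi_l:=\mathbb I_{\tau(X_l)>0}$ otherwise.

The first two conditions imply that $u_A(X_l)$ is a unit vector. By (4), its projection on the preceding span has conditional mean square at most $b/\lambda=1/s$. So the conditional probability that only the third condition fails is at most $2/s$. Hence $\mathbf E[\xi_l\mid X_1,\dots,X_{l-1}]\le M_A$, and
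$$\mathbf E\prod_l\xi_l\le M_A^b.\tag{6}$$

*Step 4: Singular values.* Fix test inputs with $\chi=1$, and suppose that $D\geq 1$ indices are fresh. Let $B$ have the columns $v_A(X_l)/\tau(X_l)$ for fresh $l$. Let $B'$ have the columns $\eta_lu_A(X_l)$, where $\eta_l:=\min\{1,\rho_A(X_l)/\tau(X_l)\}$.

The matrix $B'$ equals $S_AB$ times a diagonal contraction. Its singular values $\varsigma'_j$ are therefore at most the singular values $\varsigma_j$ of $B$. Gram–Schmidt orthogonalization gives $\prod_j\varsigma_j'^2\ge2^{-D}\prod_l\eta_l^2$. Also $\sum_j\varsigma_j'^2\le D$, whence $\prod_j(1+\varsigma_j'^2)\le2^D$. Thus
$$\prod_j\min(1,\varsigma_j^2)\ge\prod_j\frac{\varsigma_j'^2}{1+\varsigma_j'^2}\ge\prod_{l\text{ fresh}}\frac{\eta_l^2}4 .$$
Condition on the $\gamma_l$ with $l$ not fresh, and apply Lemma 3 with $\beta=1/(6p)$:
$$\mathbf E_\gamma\,e^{-\Lambda(\nu_A)/(6p)}\le\prod_{l\text{ fresh}}\frac{8\sqrt{6p}}{\eta_l}\le\prod_l\xi_l .$$
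This is trivially true as well when no index is fresh. Combining it with (6) and (5) completes the proof. □

### 4.3. The Compression Theorem

Let
$$\Gamma:=\mathbf E_\omega\,\mathbf P_X\big(\operatorname{sign}(f(X)-\Delta_\omega(X))\ne\operatorname{sign}f(X)\big)$$
be the average disagreement between the dense classifier and its reconstruction. It is a function of the sample.

**Theorem 3 (Approximate compression).** *For every distribution, expansion and level, $\|\Gamma\|_{L_b}\le C/s$.*

*Proof.* *Step 1: Reduction to small scores.* The signs can differ at $x$ only if $\Delta_\omega(x)\neq0$ and $|\Delta_\omega(x)|\ge|f(x)|$. By Proposition 2, (3) and Chebyshev's inequality, the probability of this over the partition is at most $\min\{1,16\hat\rho_{a,J}(x)^2/f(x)^2\}$. Hence
$$\Gamma\le17\,\mathbf E_J\Psi_J,\qquad\Psi_J:=\frac1t\sum_{a=1}^t\mathbf E_X\frac{\hat\rho_{a,J}(X)^2}{\hat\rho_{a,J}(X)^2+f(X)^2}.\tag{7}$$

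*Step 2: Ranking the groups.* Fix the triples, the unpaired examples and $J$. Put
$$W_{a,J}:=\hat\rho_{a,J}^2/\rho_a^2,\qquad\phi_{a,J}:=\mathbf E_X\min\{1,W_{a,J}(X)/s\}.$$
For each $x$, list the groups as $a_1(x),\dots,a_t(x)$ in decreasing order of $\rho_a(x)$, breaking ties by index. For each rank $r$, apply Theorem 2 with
$$\tau(x):=\hat\rho_{a_r(x),J}(x),\qquad p=p_r:=\min\{1,(\log t)/r\}.$$
The set $A$ misses all of $a_1(x),\dots,a_r(x)$ with probability $(1-p_r)^r\le1/t$. Otherwise $\rho_A(x)\ge\rho_{a_r(x)}(x)$. Using $2\sqrt{pu}\le sp+u/s$, we get
$$\mathbf E_Aw_A(x)\le\frac1t+10\,sp_r+\frac{10}s+10\min\Big\{1,\frac{W_{a_r(x),J}(x)}s\Big\}.$$
Averaging over $r$ amounts, for each $x$, to averaging over the groups. Moreover $\frac1t\sum_rp_r\le(1+\log t)(\log t)/t\le C/s^2$. Minkowski's inequality and (7) now give
$$(\mathbf E_\sigma\Gamma^b)^{1/b}\le C/s+C\,\mathbf E_{a,J}\,\phi_{a,J}.\tag{8}$$

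*Step 3: Comparing the scales on the probes.* Let $\hat\phi_{a,J}$ be the mean of $\min\{1,W_{a,J}(x_j)/s\}$ over $j\in T\setminus J$. We claim that, for all values of the probes,
$$\mathbf E_J\hat\phi_{a,J}\le12/s.\tag{9}$$
Fix $U\subseteq T$ of size $\ell+1$ and $\eta>0$. For $j\in U$ put $h_j:=(2\rho_a(x_j)^2+\eta)^{1/2}$. By Lemma 2 we can write
$$v_a(x_j)/h_j=\bar v_j+\epsilon_j,\qquad \bar v_j\in V_a,\quad\|\epsilon_j\|\le1 .$$
Apply Lemma 1 to the subspace $\{(\langle y,\bar v_j\rangle)_{j\in U}:y\in\mathbb R^{9n}\}$, whose dimension is at most $2\lambda$. All but at most $4\lambda$ indices $j$ are regular. For those, $\sum_lw^j_l\bar v_l=0$ and $w^j_j=1$, so
$$\hat\rho_{a,U\setminus\{j\}}(x_j)/h_j\le\Big\|\sum_{l\in U}w^j_l\epsilon_l\Big\| .$$
By Lemma 1, applied coordinate by coordinate, the squares of the right sides sum to at most $4\sum_l\|\epsilon_l\|^2\le4(\ell+1)$. Therefore
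$$\frac1{\ell+1}\sum_{j\in U}\min\Big\{1,\frac{2\hat\rho_{a,U\setminus\{j\}}(x_j)^2}{s\,h_j^2}\Big\}\le\frac{4\lambda}{\ell}+\frac8s=\frac{12}s .$$
Letting $\eta\downarrow0$ and averaging over $U$ proves (9).

*Step 4: From probes to test inputs.* Fix $a$, $J$, the triples and the probes in $J$. The other $N:=n-\ell$ probes are IID, and $W_{a,J}$ is a fixed function. Any $\xi\in[0,1]$ satisfies $\mathbf Ee^{-\xi}\le e^{-\mathbf E\xi/2}$. Thus $\mathbf E\exp(N(\phi_{a,J}/2-\hat\phi_{a,J}))\le1$, and
$$\|(\phi_{a,J}-2\hat\phi_{a,J})_+\|_{L_b}\le2b/N\le1/s .$$
With (9) and Minkowski's inequality, this gives $\|\mathbf E_{a,J}\phi_{a,J}\|_{L_b}\le25/s$ for every value of the triples. Inserting this into (8) and averaging the $b$th power over the triples proves the theorem. □

The factor $\sqrt p$ in Theorem 2 is the one familiar from the noise stability of weighted majorities (Peres, 2004). Noise stability alone does not yield Theorem 3: in Proposition 1, a small random change of the expansion changes the classifier with constant probability. It is the correction (2) that makes the exceptional samples exponentially rare.

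## 5. PAC-Bayesian Bounds for Dense Classifiers

### 5.1. A Single Expansion

We now write $b_q$ for the value of $b$ at level $q$. At each level, run $m$ independent rounds. Let $\tilde R_q$ be the mean output of the accepted ones, or $1/2$ if there is none.

**Proposition 3 (One level).** *There is a universal $C_1\ge1$ such that, for every distribution, expansion and level,*
$$\mathbf P\big(|\tilde R_q-R[f]|>C_12^{-q}\big)\le4e^{-b_q},$$
*where the probability is over the sample and the rounds.*

*Proof.* Let $\bar R_q:=\mathbf E_\omega[\hat R_\omega\mid\omega\text{ accepted}]$. By Proposition 2,
$$|\bar R_q-R[f]|\le2\,\mathbf E_\omega D_\omega+2\Gamma .$$
By Theorems 1 and 3 the right side has $L_b$ norm at most $C/s$. So it exceeds $eC/s$ with probability at most $e^{-b}$.

Given the sample, Hoeffding's inequality shows that at least $m/4$ rounds are accepted, except with probability $e^{-m/8}$. Given which rounds these are, their outputs are IID with mean $\bar R_q$. Hence $|\tilde R_q-\bar R_q|>1/s$ has probability at most $e^{-m/8}+2e^{-m/(2s^2)}\le3e^{-b}$. □

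We combine the levels by the method of Lepski (1991).

**Definition 5 (Corrected empirical risk).** Starting from $[0,1]$, intersect successively with the intervals $[\tilde R_q-C_12^{-q},\tilde R_q+C_12^{-q}]$ for $q=1,2,\dots$. Stop after the last level, or just before the intersection would become empty. The *corrected empirical risk* $\tilde R[g,\boldsymbol z]$ is the midpoint of the resulting interval.

This estimate depends on no prior and no confidence parameter. It takes $O(m^2)$ evaluations of the $g_i$ and polynomially many arithmetic operations, since a round only solves linear systems of size at most $m$.

**Theorem 4 (Exponential bound for a single expansion).** *For every distribution, every $m$, every expansion $g$ and every $\varepsilon\in(0,1]$,*
$$\mathbf P\big(|\tilde R[g,\boldsymbol z]-R[f]|>\varepsilon\big)\le22\,e^{-c\,m\,\psi(\varepsilon)} .$$

*Proof.* Let $q$ be the least integer with $2C_12^{-q}\le\varepsilon$. Then $2\le 2^q\le4C_1/\varepsilon$, so $b_q\ge cm\psi(\varepsilon)-1$. If $b_q=0$, the claim is trivial.

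Otherwise $b_1>\dots>b_q$ are positive integers. By Proposition 3, the first $q$ intervals all contain $R[f]$, except with probability $8e^{-b_q}$. When they do, both $R[f]$ and $\tilde R[g,\boldsymbol z]$ lie in the $q$th interval, whose length is at most $\varepsilon$. □

### 5.2. Priors over Expansions

Let $(g^\alpha)$ be a jointly measurable family of expansions, with scores $f^\alpha$. The main case is (1), with $\alpha\in\mathbb R^m$ and any Borel kernel. The rounds are drawn once and used for all $\alpha$.

**Theorem 5 (PAC-Bayesian bound for dense classifiers).** *For every such family, every prior $\mathbf P_{\mathsf A}$ over $\alpha$ fixed in advance, every distribution $\mathbf P_{\mathsf Z}$, every $m$ and every $\delta\in(0,1]$, the following holds with probability at least $1-\delta$ over the IID sample and the rounds. For all posteriors $\mathbf Q$,*
$$\psi\Big(\mathbf E_{\alpha\sim\mathbf Q}\big|R[f^\alpha]-\tilde R[g^\alpha,\boldsymbol z]\big|\Big)\le C\,\frac{\mathrm{KL}(\mathbf Q\,\|\,\mathbf P_{\mathsf A})+\log(23/\delta)}{m}.$$
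*In particular, with $\kappa$ the minimum of $1$ and the last fraction,*
$$\big|\mathbf E_{\mathbf Q}R[f^\alpha]-\mathbf E_{\mathbf Q}\tilde R[g^\alpha,\boldsymbol z]\big|\le C\kappa^{1/6}\sqrt{\log(e/\kappa)} .$$

*Proof.* Put $\xi_\alpha:=\frac c2m\,\psi(|R[f^\alpha]-\tilde R[g^\alpha,\boldsymbol z]|)$, with $c$ from Theorem 4. Then $\mathbf P(\xi_\alpha>u)\le22e^{-2u}$, so $\mathbf Ee^{\xi_\alpha}\le23$ for each $\alpha$. By Fubini's theorem and Markov's inequality, $\mathbf E_{\alpha\sim\mathbf P_{\mathsf A}}e^{\xi_\alpha}\le23/\delta$ with probability at least $1-\delta$.

The change of measure inequality states that
$$\mathbf E_{\mathbf Q}\,\xi_\alpha\le\mathrm{KL}(\mathbf Q\,\|\,\mathbf P_{\mathsf A})+\log\mathbf E_{\mathbf P_{\mathsf A}}e^{\xi_\alpha}.$$
Jensen's inequality for $\psi$ gives the first claim, and inverting $\psi$ gives the second. □

**Example 1 (Single classifiers and subsets).** A point mass at $\alpha$ has divergence $\log(1/\mathbf P_{\mathsf A}(\alpha))$. The prior conditioned on a set $E$ has divergence $\log(1/\mathbf P_{\mathsf A}(E))$. These choices give dense, two-sided counterparts of Theorems 5 and 6 of Graepel et al. (2005). For a uniform prior on $e^{o(m)}$ vectors, the minimizer of $\tilde R$ has prediction error within $o(1)$ of $\min_\alpha R[f^\alpha]$, with probability tending to one.

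**Example 2 (Potential function rules).** Let $g_i^\alpha(z_i,x):=y_ik_\alpha(x_i,x)$. For a fixed kernel, Theorem 4 gives an error estimate with exponential tails whose constants depend on neither the kernel nor the dimension. Theorem 5 allows $\alpha$ to be a learned bandwidth, metric or embedding, as in a classifier that applies softmax attention to its training set. Only $\alpha$ is charged, although the classifier stores the whole sample.

### 5.3. The Range of the Bound

**Proposition 4 (A sublinear divergence is necessary).** *For $1\le B\le m$ there are a kernel and a set of $2^B$ coefficient vectors with the following property. For every estimator $\tilde R$, randomized or not, some distribution has*
$$\mathbf E\max_\alpha\big|\tilde R[g^\alpha,\boldsymbol z]-R[f^\alpha]\big|\ge\frac B{16\,e\,m}.$$

*Proof.* Let $X$ be uniform on $\{1,\dots,m\}$ and $k(x',x):=\mathbb I_{x'=x}$. Let $\alpha_1,\dots,\alpha_B\in\{-1,+1\}$, with all other coefficients equal to $1$. Draw $\theta\in\{-1,+1\}^m$ uniformly, and let $Y=\theta_X$ with probability $3/4$.

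Let $\hat\alpha$ minimize the estimate. On average, at least $B/e$ indices $i\le B$ have an input that occurs exactly once. For each of them, $\hat\alpha_i\ne\theta_{x_i}$ has probability at least $1/4$ given the sample. Each such coefficient, when corrected, lowers the prediction error by $1/(2m)$.

So the expected excess error of $\hat\alpha$ over the best vector is at least $B/(8em)$. This excess is at most twice the maximal estimation error. Some value of $\theta$ attains the average. □

## 6. Conclusions

For IID samples and the zero-one loss, a prior over expansion coefficients yields a PAC-Bayesian bound without sparsity and without conditions on the kernel, once the empirical risk is suitably corrected. The reason is that a dense expansion is approximately compressible outside an exponentially unlikely event. A small fixed fraction of its examples can be replaced by few parameters, and these examples can then test it.

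The condition $\mathrm{KL}=o(m)$ is sharp, but we have not determined the best rate. The exponent $1/6$ is below the exponent $1/2$ available for fixed hypothesis spaces, and our constants are too large for the bound to be numerically useful at ordinary sample sizes. It remains open whether some estimate attains the exponent $1/2$ for all kernels and priors.

## Appendix

## A. Basic Results

### A.1. Two Classical Inequalities

**Theorem 6 (Vapnik and Chervonenkis, 1971, with Sauer's lemma).** *For a class of classifiers of VC dimension at most $D$ and $N\ge D$ IID examples, the probability that some empirical error differs from the prediction error by more than $u$ is at most $4(2eN/D)^De^{-Nu^2/8}$.*

**Theorem 7 (Geometric Brascamp–Lieb inequality; Ball, 1989).** *Let unit vectors $\theta_j\in\mathbb R^D$ and numbers $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^\top=\mathrm{Id}$. For integrable $h_j:\mathbb R\to[0,\infty)$,*
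$$\int_{\mathbb R^D}\prod_jh_j(\langle\theta_j,y\rangle)^{c_j}\,dy\le\prod_j\Big(\int_{\mathbb R}h_j\Big)^{c_j}.$$

### A.2. Interpolation and Rescaling

The first lemma restates the leave-one-out formula of least squares. Cohen et al. (2015) use leverages in a similar way to analyze uniform sampling.

**Lemma 1 (Interpolation).** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $D$. Call $i$ regular if some $w\perp V$ has $w_i=1$ and $\|w\|^2\le2$, and let $w^i$ be the shortest such vector. At most $2D$ indices are not regular, and for all $y$,*
$$\sum_{i\text{ regular}}\langle w^i,y\rangle^2\le4\operatorname{dist}(y,V)^2 .$$

*Proof.* Let $P$ be the orthogonal projection on $V$. If $P_{ii}=1$, no $w\perp V$ has $w_i=1$. Otherwise the shortest one is the $i$th column of $\mathrm{Id}-P$ divided by $1-P_{ii}$, and its squared norm is $1/(1-P_{ii})$. So $i$ is regular exactly when $P_{ii}\le1/2$. Now use $\sum_iP_{ii}\le D$ and $\langle w^i,y\rangle=(y-Py)_i/(1-P_{ii})$. □

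The second lemma is a regularized form of the Tyler–Forster rescaling; see Sun et al. (2014) for objectives of this kind.

**Lemma 2 (Rescaling).** *Let $v$ be a random vector in $\mathbb R^N$ and $\lambda>0$. There are a symmetric matrix $0\preceq S\preceq\mathrm{Id}$ and a subspace $V$ of dimension at most $2\lambda$ such that*

1. *$u:=Sv/\|Sv\|$ satisfies $\mathbf E\,uu^\top\preceq\mathrm{Id}/\lambda$;*
2. *$\operatorname{dist}(y,V)^2\le2\|Sy\|^2$ for all $y$.*

*Proof.* Replacing $v$ by $v/(1+\|v\|)$, assume $\|v\|\le1$. For $\eta>0$ minimize
$$\operatorname{tr}\Sigma-\log\det\Sigma+\lambda\,\mathbf E\log(\eta+v^\top\Sigma v)$$
over positive definite $\Sigma$. The last term is bounded below, and the rest diverges at the boundary and at infinity. So a minimizer $\Sigma=S_\eta^2$ exists. Multiplying the stationarity equation by $S_\eta$ on both sides gives
$$\mathrm{Id}-S_\eta^2=\lambda\,\mathbf E\frac{S_\eta vv^\top S_\eta}{\eta+\|S_\eta v\|^2}.$$
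Thus $S_\eta\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-S_\eta^2)\le\lambda$, and the expectation is at most $\mathrm{Id}/\lambda$.

Let $S$ be a limit point of $S_\eta$ as $\eta\downarrow0$. Fatou's lemma, applied to each quadratic form, gives the first claim. Since $\operatorname{tr}(\mathrm{Id}-S^2)\le\lambda$, at most $2\lambda$ eigenvalues of $S^2$ are at most $1/2$. Their eigenvectors span a suitable $V$. □

### A.3. Gaussian Vectors near a Lattice

**Lemma 3 (Lattice bound).** *Let $B\in\mathbb R^{N\times D}$ have singular values $\varsigma_1,\dots,\varsigma_D>0$, and let $\gamma$ be standard Gaussian in $\mathbb R^D$. For all $\nu\in\mathbb R^N$ and $\beta>0$,*
$$\mathbf E\,e^{-\beta\Lambda(\nu+B\gamma)}\le\prod_{j=1}^D\frac4{\sqrt\beta\,\min(1,\varsigma_j)},\qquad\text{where }\Lambda(\nu)=\sum_j\sin^2(\nu_j/2).$$

*Proof.* In law, $B\gamma=O\operatorname{diag}(\varsigma)\gamma$, where $O$ has orthonormal columns. A Gaussian coordinate of variance above $1$ is a standard Gaussian plus an independent term, which we absorb in $\nu$. A coordinate of variance $\varsigma_j^2\le1$ has density at most $\varphi/\varsigma_j$, with $\varphi$ the standard Gaussian density. So we may assume $B=O$.

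Write the non-zero rows of $O$ as $\sqrt{c_j}\,\theta_j$ with unit vectors $\theta_j$. Then $c_j\le1$, $\sum_jc_j\theta_j\theta_j^\top=\mathrm{Id}$ and $\sum_jc_j=D$. Apply Theorem 7 with
$$h_j(y):=\varphi(y)\exp\Big(-\frac\beta{c_j}\sin^2\frac{\nu_j+\sqrt{c_j}\,y}2\Big).$$
Since $\prod_j\varphi(\langle\theta_j,y\rangle)^{c_j}$ is the standard Gaussian density on $\mathbb R^D$, it remains to show that $\int h_j\le4/\sqrt\beta$.

The exponential factor has period $L=2\pi/\sqrt{c_j}\ge2\pi$. As $\sin^2(u/2)\ge u^2/\pi^2$ for $|u|\le\pi$, its integral over one period is at most $\pi^{3/2}/\sqrt\beta$. By unimodality, $\sum_{r\in\mathbb Z}\varphi(y+rL)\le\varphi(0)+1/L<0.56$. The product of these two bounds is less than $4/\sqrt\beta$. □
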